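\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\def\V{\textup{\textsf{V}}}
\def\Y{\textup{\textsf{Y}}}
\def\M{\textup{\textsf{M}}}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\RD}{\textup{\textsc{rd}}}
\newcommand{\OR}{\textup{\textsc{or}}}
\newcommand{\rdl}{\RD_{\mathrm{left}}}
\newcommand{\rdr}{\RD_{\mathrm{right}}}
\newcommand{\rdc}{\RD_{\mathrm{child}}}
\newcommand{\vl}{\textup{\textsc{var}}_{\mathrm{left}}}
\newcommand{\vr}{\textup{\textsc{var}}_{\mathrm{right}}}

\begin{document}

\title{A Short Derivation of Collider Bias for Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary exposure $X$ and a binary outcome $Y$ that are independent, but are both linked to a collider. An analysis that controls for the collider, or for its child, will generally find them associated. Nguyen, Dafoe and Ogburn computed this bias in eight causal structures, ending with a general theorem that expresses the bias of linear regression as a product of interpretable factors. We prove that theorem in two short steps, for all eight structures at once and without computing any stratum-specific bias. The key observation is that the denominator in the theorem can be read directly from the residual of $X$ about its stratum mean. A separate determinant calculation gives their three stratum-specific theorems.\\

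{\it Key words}: Binary variables; Collider bias; Linear regression; M-bias; Path analysis.
\end{abstract}

\section{Introduction}

A {\it collider} is a common effect of two variables, and {\it collider bias} is the distortion of an association that results from controlling for such an effect. Its size matters to anyone who must decide whether to adjust for a covariate of uncertain causal status.

Several authors have studied the size and sign of this bias. \citet{Greenland2003} compares it with confounding bias. \citet{Jiang2017} find its direction on the odds ratio scale, and \citet{Shahar2017} characterize when it vanishes in a stratum. For linear structural equation models, \citet{Pearl2013} and \citet{Ding2015} obtain exact formulas, and \citet{Pena2020} factorizes partial covariances along paths that may contain colliders. \citet{Nguyen2019}, hereafter NDO, treat binary variables and allow the two causes of the collider to interact arbitrarily. We regard their Theorem~5, a single formula for regression bias in eight structures, as their main theorem.

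The only written proof of that theorem known to us is the original one. It rests on four earlier theorems and four lemmas. It computes the risk difference in each stratum, averages these with the variance weights of \citet{Angrist1999}, factors a ten-term quadratic form, and then extends the result structure by structure. A further long calculation produces explicit forms of the denominator $\phi$.

The proof given here takes the covariance of the regression equation with one residual and then applies iterated expectations. Both ideas are classical. The residual comes from \citet{Yule1907}, \citet{Frisch1933} and \citet{Lovell1963}. Multiplying effects along a path comes from \citet{Wright1921}; for binary variables see \citet{Danks2001}, who credit \citet{Pearl1988}. The closest alternative to our argument would combine the product rule for correlations in \citet{Danks2001} with the two-regressor formula used by \citet{Ding2015}. That route solves the normal equations, converts correlations into risk differences, and must then still prove that the determinant $\var(X)\var(D)-\cov(X,D)^2$ equals $\phi$, where $D$ is the variable adjusted for. We need none of these three steps. The quantity $\phi$ appears directly in its defining form, and the determinant identity becomes a consequence.

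Section~\ref{sec:notation} puts the eight structures in a common form. Section~\ref{sec:stratum} treats bias within a stratum, so that all five theorems of NDO are covered. Section~\ref{sec:lm} states the main theorem, and Section~\ref{sec:discussion} comments on the argument. The Appendix contains the proofs, which rely on no cited result. The complete proof of the main theorem consists of Lemma~\ref{lm:residual} and the proof of Theorem~\ref{thm:lm}.

\section{Notation, definitions and the eight structures}\label{sec:notation}

All variables take values in $\{0,1\}$. The collider $C$ has independent causes $A$ and $B$, and $X$, $Y$ and $D$ are children of $A$, $B$ and $C$, respectively:
$$
\begin{array}{ccccccccc}
X&\leftarrow&A&\rightarrow&C&\leftarrow&B&\rightarrow&Y\\
&&&&\downarrow&&&&\\
&&&&D&&&&
\end{array}
$$
Thus the joint probability of the values $(a,b,c,d,x,y)$ is
\begin{equation}\label{eq:model}
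p_{A=a}\;p_{B=b}\;p_{C=c\mid ab}\;p_{D=d\mid c}\;p_{X=x\mid a}\;p_{Y=y\mid b},
\end{equation}
where, as in NDO, the indices after a bar are the values of the parents. These probabilities may equal 0 or 1, so a child may be an exact copy of its parent. Each of the eight structures is therefore a case of \eqref{eq:model}, as Table~\ref{tab:structures} shows, and the variable controlled for can always be called $D$.

\begin{table}[h]
\centering
\caption{The eight structures as cases of one model}\label{tab:structures}
\smallskip
\begin{tabular}{l|ll}
&$D=C$&$D$ unrestricted\\\hline
$X=A$ and $Y=B$&\V&\Y\\
$Y=B$&left-sided \M&left-sided long \M\\
$X=A$&right-sided \M&right-sided long \M\\
$X$ and $Y$ unrestricted&\M&long \M
\end{tabular}
\end{table}

The variances of the two causes are $\vl=p_{A=1}p_{A=0}$ and $\vr=p_{B=1}p_{B=0}$. The risk differences along the three outer arrows are
$$
\rdl=p_{X=1\mid1}-p_{X=1\mid0},\qquad
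\rdr=p_{Y=1\mid1}-p_{Y=1\mid0},\qquad
\rdc=p_{D=1\mid1}-p_{D=1\mid0}.
$$
Each equals 1 when the child copies its parent, which agrees with the convention of NDO for a missing arrow. The average effects of the two causes on the collider are
$$
\RD_A=\sum_b p_{B=b}\,(p_{C=1\mid1b}-p_{C=1\mid0b}),\qquad
\RD_B=\sum_a p_{A=a}\,(p_{C=1\mid a1}-p_{C=1\mid a0}).
$$
For the probability of $D=d$ given $(A,B)=(a,b)$, and given $A=a$ alone, we write
$$
q_{d\mid ab}=\sum_c p_{C=c\mid ab}\,p_{D=d\mid c},\qquad
m_{d\mid a}=\sum_b p_{B=b}\,q_{d\mid ab}.
$$

Summing \eqref{eq:model} over $d$ and $c$ shows that $(A,X)$ is independent of $(B,Y)$. Since $X$ and $Y$ have no marginal association, collider bias on any scale is simply their conditional or adjusted association.

\section{Bias due to restricting to one level of a collider or its child}\label{sec:stratum}

Suppose that only units with $D=d$ are studied, as when a sample is drawn from hospital patients. Let
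$$
\RD(X,Y\mid D=d)=\P(Y=1\mid X=1,D=d)-\P(Y=1\mid X=0,D=d),
$$
and let $\OR(X,Y\mid D=d)$ be the corresponding odds ratio. One expression, $G(d)$ below, carries the contribution of the collider in every structure.

\begin{theorem}[Stratum-specific bias theorem; NDO, Theorems 1--3]\label{thm:stratum}
Fix $d$, and put $s=p_{D=d\mid1}$, $t=p_{D=d\mid0}$,
$$
g(c)=p_{C=c\mid00}\,p_{C=c\mid11}-p_{C=c\mid10}\,p_{C=c\mid01},\qquad
G(d)=(s-t)\{s\,g(1)-t\,g(0)\}.
$$
Under \eqref{eq:model}, each of the following holds whenever its left side is defined:
\begin{align*}
\cov(X,Y\mid D=d)&=\frac{\rdl\cdot\rdr\cdot\vl\cdot\vr\cdot G(d)}{\P(D=d)^2},\\[.3em]
\RD(X,Y\mid D=d)&=\frac{\rdl\cdot\rdr\cdot\vl\cdot\vr\cdot G(d)}{\P(X=1,D=d)\,\P(X=0,D=d)},\\[.3em]
\OR(A,B\mid D=d)&=\frac{(s-t)(s\,p_{C=1\mid00}\,p_{C=1\mid11}-t\,p_{C=0\mid00}\,p_{C=0\mid11})+st}
{(s-t)(s\,p_{C=1\mid10}\,p_{C=1\mid01}-t\,p_{C=0\mid10}\,p_{C=0\mid01})+st}.
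\end{align*}
Here $\P(X=x,D=d)=\sum_a p_{X=x\mid a}\,p_{A=a}\,m_{d\mid a}$ and $\P(D=d)=\sum_a p_{A=a}\,m_{d\mid a}$.
\end{theorem}

Taking $X=A$ and $Y=B$ gives Theorem~2 of NDO. If also $D=C$, then $(s,t)=(d,1-d)$ and $G(d)=g(d)$, which gives their Theorem~1. Comparing the formulas for $(X,Y)$ with those for $(A,B)$ gives their Theorem~3: the covariance is multiplied by $\rdl\cdot\rdr$, and the risk difference by this factor and by
$$
\frac{p_{A=1}\,m_{d\mid1}\cdot p_{A=0}\,m_{d\mid0}}{\P(X=1,D=d)\,\P(X=0,D=d)}
=\frac{\var(A\mid D=d)}{\var(X\mid D=d)}.
$$

\section{Bias due to including a collider or its child in a linear regression}\label{sec:lm}

Now let $\beta$ be the coefficient of $X$ in the population least squares regression of $Y$ on $1$, $X$ and $D$. The regression model need not be correctly specified. Define
\begin{equation}\label{eq:phi}
\phi=\sum_{d}\P(D=1-d)\,\P(X=1,D=d)\,\P(X=0,D=d).
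\end{equation}
This is positive exactly when $D$ takes both values and $X$ varies within at least one stratum, that is, when $1,X,D$ are linearly independent. We assume this, since otherwise the regression coefficients are not unique and the formula below is undefined.

\begin{theorem}[Main theorem on regression bias; NDO, Theorem 5]\label{thm:lm}
Under \eqref{eq:model}, and hence in all eight structures,
$$
\beta=\frac{h\cdot\rdl\cdot\rdr\cdot\rdc^2\cdot\vl\cdot\vr}{\phi},
\qquad\text{where } h=-\RD_A\cdot\RD_B.
$$
\end{theorem}

The factor $h$ is the one that NDO denote by $h(c)$, and their Theorem~4 is the case of the \V~structure. As an illustration, take the example of \citet{Cole2010} as tabulated by NDO. Half of the guests at a party eat tainted food ($X=A$), a tenth have influenza ($Y=B$), and fever ($D=C$) occurs exactly when at least one cause is present. Then $\RD_A=0.9$, $\RD_B=0.5$ and $\phi=0.45\times0.5\times0.05$, so $\beta=-0.45\times0.25\times0.09/\phi=-0.9$.

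The same argument supplies the detailed expressions for $\phi$ that NDO list in their Appendix.

\begin{corollary}[Denominator corollary]\label{cor:phi}
In all eight structures,
$$
\phi=\P(X=1)\P(X=0)\P(D=1)\P(D=0)-(\rdl\cdot\rdc\cdot\RD_A\cdot\vl)^2.
$$
In the four structures with $X=A$, also $\phi=p_{A=1}\,p_{A=0}\sum_a p_{A=a}\,m_{1\mid a}\,m_{0\mid a}$.
\end{corollary}

It also determines the direction of the bias.

\begin{corollary}[Sign corollary]\label{cor:sign}
If $\vl$, $\vr$ and $\rdc$ are nonzero, then $\beta$ has the sign of $h\cdot\rdl\cdot\rdr$. If $\beta\ne0$, then $\cov(X,Y\mid D=d)$ has the sign of $\beta$ for at least one $d$.
\end{corollary}

Suppose that each cause moves $C$ in a fixed direction, whatever the level of the other. Then $\RD_A$ and $\RD_B$ inherit these directions, so $h<0$ if they agree and $h>0$ if they differ. In the \V~structure this gives Corollaries~1.1 and~4.1 of NDO.

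\section{Discussion}\label{sec:discussion}

The proof accounts for each factor in the main theorem. The numerator is $-\cov(X,D)\cov(Y,D)$, and each covariance is a product along a path to $D$. Both paths use the arrow from $C$ to $D$, so $\rdc$ is squared. Each path uses only one arrow into the collider, so only the average effects $\RD_A$ and $\RD_B$ enter, however strongly the causes interact. The stratum-specific biases do depend on the interaction, through $g(0)$ and $g(1)$. A proof that starts from them has to cancel this dependence by algebra.

Corollary~\ref{cor:phi} shows that the binary formula has the same form as the formula for linear models in \citet{Pearl2013} and \citet{Ding2015}. The reason is that every function of a single binary variable is affine, which is all the linearity the calculation uses. The argument does depend on least squares, and it gives no formula for logistic regression.

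\section*{Appendix}

We begin with one lemma, which makes no use of the causal structure. The theorems and corollaries follow in the order stated. The proofs of the two theorems are independent of each other.

\begin{lemma}\label{lm:residual}
Let $X,Y,D$ be any binary variables such that $1,X,D$ are linearly independent, and define $\beta$ and $\phi$ as in Section~\ref{sec:lm}. Then
$$
\beta\phi=\var(D)\cov(X,Y)-\cov(X,D)\cov(Y,D).
$$
\end{lemma}

\begin{proof}
By the definition of least squares, $Y=\mathrm{const}+\beta X+\gamma D+\varepsilon$, with $\varepsilon$ uncorrelated with $X$ and $D$. Let $R=X-\E(X\mid D)$, which has mean zero and is uncorrelated with $D$. Since $D$ is binary, $R=X-\lambda D-\mathrm{const}$ for some $\lambda$, and $\cov(R,D)=0$ forces $\lambda=\cov(X,D)/\var(D)$. In particular $R$ is uncorrelated with $\varepsilon$, so
\begin{equation}\label{eq:residual}
\beta\cov(R,X)=\cov(R,Y)=\cov(X,Y)-\lambda\cov(D,Y).
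\end{equation}
The product $RX$ is zero when $X=0$, and equals $\P(X=0\mid D=d)$ when $X=1$ and $D=d$. Hence, as $\var(D)=\P(D=0)\P(D=1)$,
$$
\cov(R,X)=\sum_d\P(X=1,D=d)\,\P(X=0\mid D=d)=\frac{\phi}{\var(D)}.
$$
Multiplying \eqref{eq:residual} by $\var(D)$ finishes the proof.
\end{proof}

\bigskip

\begin{proof}[\bf Proof of Theorem \ref{thm:stratum}]
We multiply determinants along a path, a device familiar from Markov models on trees \citep{Steel1994}. Define $2\times2$ matrices by
$$
T_{xy}=\P(X=x,Y=y,D=d),\quad L_{ax}=p_{A=a}\,p_{X=x\mid a},\quad Q_{ab}=q_{d\mid ab},\quad N_{by}=p_{B=b}\,p_{Y=y\mid b}.
$$
Summing \eqref{eq:model} over $a,b,c$ gives $T=L^{\top}QN$, and further sums give the stated marginal probabilities. Since $\det L=\vl\cdot\rdl$ and $\det N=\vr\cdot\rdr$,
$$
\det T=\rdl\cdot\rdr\cdot\vl\cdot\vr\cdot\det Q.
$$
For any $u$ and $v$,
\begin{equation}\label{eq:mix}
\{su+t(1-u)\}\{sv+t(1-v)\}=(s-t)\{suv-t(1-u)(1-v)\}+st,
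\end{equation}
because the two sides are quadratic forms in $(s,t)$ that agree at $(1,0)$, $(0,1)$ and $(1,1)$. Now $Q_{ab}=s\,p_{C=1\mid ab}+t\,p_{C=0\mid ab}$, so by \eqref{eq:mix} the products $Q_{00}Q_{11}$ and $Q_{10}Q_{01}$ are the numerator and denominator of the third formula in the theorem. Their ratio is $\OR(A,B\mid D=d)$, because $\P(A=a,B=b,D=d)=p_{A=a}\,p_{B=b}\,Q_{ab}$. Their difference is $\det Q=G(d)$.

Finally, let a subscript $+$ denote summation over an index. The first two formulas follow from
$$
\cov(X,Y\mid D=d)=\frac{T_{11}T_{++}-T_{1+}T_{+1}}{T_{++}^2}=\frac{\det T}{T_{++}^2},\qquad
\RD(X,Y\mid D=d)=\frac{T_{11}}{T_{1+}}-\frac{T_{01}}{T_{0+}}=\frac{\det T}{T_{1+}T_{0+}},
$$
on substituting the value of $\det T$.
\end{proof}

\bigskip

\begin{proof}[\bf Proof of Theorem \ref{thm:lm}]
By \eqref{eq:model},
$$
\E(X\mid A,D)=\mathrm{const}+\rdl\,A,\qquad
\E(D\mid A,C)=\mathrm{const}+\rdc\,C,\qquad
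\E(C\mid A)=\mathrm{const}+\RD_A\,A,
$$
the last because $\E(C\mid A=a)=\sum_b p_{B=b}\,p_{C=1\mid ab}$. A covariance $\cov(U,W)$ is unchanged when $U$ is replaced by its conditional mean given variables that include $W$. Three such replacements give
\begin{equation}\label{eq:path}
\cov(X,D)=\rdl\cdot\cov(A,D)=\rdl\cdot\rdc\cdot\cov(A,C)=\rdl\cdot\rdc\cdot\RD_A\cdot\vl.
\end{equation}
By symmetry, $\cov(Y,D)=\rdr\cdot\rdc\cdot\RD_B\cdot\vr$. Since $X$ and $Y$ are independent, Lemma~\ref{lm:residual} says that $\beta\phi$ is minus the product of these two covariances, as claimed.
\end{proof}

\bigskip

\begin{proof}[\bf Proof of Corollary \ref{cor:phi}]
Apply Lemma~\ref{lm:residual} with $X$ itself as the outcome. The coefficient is then 1, so
$$
\phi=\var(X)\var(D)-\cov(X,D)^2.
$$
Substituting \eqref{eq:path} gives the first expression. The right side above and the hypothesis of the lemma are symmetric in $X$ and $D$, so these two variables may be exchanged in \eqref{eq:phi}. When $X=A$, this yields $\phi=\sum_a p_{A=1-a}\,(p_{A=a}\,m_{1\mid a})(p_{A=a}\,m_{0\mid a})$, which is the second expression.
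\end{proof}

\bigskip

\begin{proof}[\bf Proof of Corollary \ref{cor:sign}]
The first claim follows from Theorem~\ref{thm:lm}, as the remaining factors are positive. For the second, the proof of Lemma~\ref{lm:residual} gives
$$
\sum_d\P(D=d)\cov(X,Y\mid D=d)=\E(RY)=\frac{\beta\phi}{\var(D)},
$$
so at least one term of the sum has the sign of $\beta$.
\end{proof}

\end{document}
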